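# Eliciting Honest Feedback About a Strategic Seller

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer prediction pays for a rating by comparing it with other ratings. It relies on uncertainty about the seller, which a system that disciplines her tends to remove. We study a long-lived seller with private, continuously distributed costs who chooses among finitely many statistically identifiable qualities. Each buyer appears once, pays the item's expected value, can evaluate it at cost $c$, and can be paid between $0$ and $B$. The center never observes quality, receives no messages from the seller, and speaks only in public.

When the seller has no persistent type, we obtain three results. If every rating is published at once, no one evaluates, however large $B$ is. If ratings can be withheld, there is a sharp threshold for $B/c$: below it no one evaluates, and above it a sufficiently patient seller can be brought arbitrarily close to the first best in some equilibrium, with no transfers between her and the center. Finally, requiring every buyer to rate honestly rules out the first best. When the center may charge the seller fees, we determine the limiting loss exactly.

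## 1 Introduction

A reputation system has two jobs. It must persuade buyers to find out what they received and to say so, and it must use what they say to make sellers behave well. The economic theory of reputation studies the second job and takes feedback as given. Miller, Resnick, and Zeckhauser (2002, hereafter MRZ) showed how to do the first without ever verifying a report: pay each buyer for predicting the report of another. Their purpose was to supply the feedback that the theory of reputation needs. Their seller, however, has a fixed quality, and they left to future work the seller who responds to her reputation.

The two jobs interfere with each other. One buyer's experience predicts another's because both depend on something unknown about the seller. If the system succeeds and the seller always supplies high quality, nothing is unknown. A buyer then does as well by inventing a rating as by taking the trouble to evaluate. Once buyers invent their ratings, the seller has no reason to supply high quality.

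This paper asks whether both jobs can be done at once, and gives the center few tools with which to try. Each item is seen by one buyer, who never returns. Evaluation costs him $c$, and his payment must lie between $0$ and $B$. The center has no information of its own, hears nothing from the seller, and makes only public announcements. The seller's costs are drawn afresh each period from a known continuous distribution, and her qualities generate linearly independent signal distributions. Prices equal expected values.

We first show that publishing each rating as it arrives, the protocol MRZ prefer, is fatal in this setting. Without persistent seller types, no buyer evaluates in any equilibrium. A small probability of a committed seller, in the manner of Kreps and Wilson (1982), does not help if it is below $c/B$. With any prior over finitely many types, the expected number of evaluations in a pure-strategy equilibrium is bounded, however long the market lasts.

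Our main result is that the power to withhold ratings changes this completely. There is a number $\gamma^*$, determined by the signal distributions alone, with the following property.

- If $B\gamma^*<c$, not even a center that observed quality could induce a buyer to evaluate.
- If $B\gamma^*>c$, and the seller is patient enough and has no persistent type, our center can sustain an equilibrium arbitrarily close to the first best. It needs no transfers to or from the seller, and the fraction of transactions rated is arbitrarily small.

For example, with two qualities and a signal that is right nine times in ten, any prize above two and a half times the cost of evaluation suffices, whatever the seller's temptation.

The mechanism creates the uncertainty that peer prediction needs. For short stretches the seller is induced to choose qualities at random and repeat them. Ratings from these stretches can be checked against one another. Because they are withheld, they also give the center and the seller a shared secret. The secret schedules rare test transactions, and the tests keep the later raters honest.

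Last, we return to MRZ's requirement that every buyer rate. This is incompatible with the first best. When fees are allowed, we give an exact formula for the best limiting surplus. The seller approaches it by making her qualities into an error-correcting code.

Section 2 discusses earlier work. Section 3 presents the model and proves the three results. Section 4 considers two simpler approaches, and section 5 concludes.

## 2 Feedback and Seller Discipline in Electronic Markets

Most work on reputation treats one side of the market at a time. Fudenberg and Levine (1992) and Dellarocas (2005, 2006) study strategic sellers under exogenous feedback. MRZ and Jurca and Faltings (2009) study strategic raters under exogenous quality.

The closest attempt to join the two is by Witkowski (2010). He takes the seller's strategy as given, with her choices independent across buyers conditional on her type. He shows that two buyers can be given strict incentives if and only if both a strategic type and a commitment type have positive probability. Our first result derives this independence from equilibrium behavior when ratings are public. Our second shows that it can be broken when they are not, so that no commitment type is needed. Jurca and Faltings (2007) obtain reliable feedback through repeated dealings between the same parties. Zhao, Chen, and Zhou (2024) apply peer prediction to the related dilemma of blockchain verifiers, where several verifiers examine the same object.

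A second literature asks who monitors a monitor. Rahman (2012) has a principal privately instruct a worker to shirk on occasion, and pays the monitor for noticing. Our test transactions are his idea. His principal knows the answer to a test because she issued the instruction. Our center must learn the answer from other buyers, whose effort is itself costly and unverifiable. Ben-Porath and Kahneman (2003) and Li (2012) prove folk theorems with costly or scarce monitoring among long-lived players who communicate. Gershkov and Szentes (2009) motivate costly information gathering by keeping agents uncertain about the circumstances in which they are asked.

We borrow several other tools. The use of payoff shocks to eliminate dependence on payoff-irrelevant history follows Bhaskar, Mailath, and Morris (2013). Our entropy bound is in the spirit of Gossner (2011). Abreu, Milgrom, and Pearce (1991) showed that delaying information lets one punishment deter many deviations, and Jackson and Sonnenschein (2007) showed that quotas can replace transfers. The largest incentive a bounded scoring rule can give, when outcomes are verified, is studied by Li, Hartline, Shan, and Wu (2022). Communication through payoff-relevant actions, and the block coding in our last proof, go back to Gossner, Hernández, and Neyman (2006) and Choudhuri, Kim, and Mitra (2013).

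## 3 A Mechanism for Disciplining Buyers and Seller

### Formulation

One seller meets a new buyer in each period $i=1,2,\dots$. After each period the market survives with probability $\delta<1$, independently of everything else. Let $N$ be the last period. All parties are risk neutral, and there is no other discounting. It is convenient to imagine that play goes on forever and that only the first $N$ periods count.

There is a finite set $\mathcal A$ of at least two qualities. Quality $a$ is worth $v(a)$ to a buyer and costs the seller $\varepsilon_i(a)$ in period $i$. The vectors $\varepsilon_i\in\mathbb R^{\mathcal A}$ are independent and identically distributed, with a density and a finite mean. Their variation may be as small as one likes.

A buyer learns nothing about his item before reporting unless he evaluates it, at cost $c>0$. If he does, he observes a signal $S_i$ from a finite set $\mathcal S$. Given the quality $a$, the signal has distribution $f(\cdot|a)$ and is independent of everything that came before. We assume that $f(s|a)>0$, that the vectors $f(\cdot|a)$ are linearly independent, and that no two signals have proportional likelihoods. (Such signals could be merged.)

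Period $i$ has five steps.

1. The item is sold at a price $P_i$ equal to its expected value given the public history.
2. The seller privately observes $\varepsilon_i$ and privately chooses the quality $A_i$.
3. The center makes a public announcement.
4. The buyer, who knows only the public history, decides whether to evaluate and sends the center a private report.
5. The center makes another public announcement.

Reports and announcements come from finite sets. The public history consists of the announcements. A *system* commits the center to announcements that depend on the reports so far and on its private random draws $\rho$. It also specifies a payment $\tau_i\in[0,B]$ to each buyer, which depends on $\rho$, $N$, and the reports through period $N$. A system *with fees* may in addition credit or charge the seller a bounded amount each period, depending on $\rho$ and the reports so far. Payments and fees are settled after period $N$.

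An equilibrium is a Bayesian Nash equilibrium in which prices are correct. Its surplus and its frequency of evaluation are

$$W=(1-\delta)\,E\sum_{i\le N}\big[v(A_i)-\varepsilon_i(A_i)\big],\qquad q=(1-\delta)\,E\big[\text{number of evaluations through period }N\big].$$

Net surplus is $W-cq$. The first best is $W^*=E\max_a[v(a)-\varepsilon(a)]$. Let $W^0$ be the surplus when the seller always supplies the cheapest quality, and assume $W^0<W^*$. If no buyer evaluates, quality affects nothing the seller receives, so $W=W^0$.

We begin with one lemma about each side of the market. For a distribution $\alpha$ on $\mathcal A$, let $\varphi(\alpha)$ be the supremum of $E[v(A)-\varepsilon(A)]$ over all rules, possibly randomized, under which $A$ has distribution $\alpha$. For $b\in\mathbb R^{\mathcal A}$, let $\Phi(b)=E\max_a[b(a)-\varepsilon(a)]$.

**Lemma 1:** *The maximizer of $b(a)-\varepsilon(a)$ is almost surely unique. If $\alpha(b)$ denotes its distribution, this rule attains $\varphi(\alpha(b))$. Every fully mixed distribution equals $\alpha(b)$ for some $b$. The function $\varphi$ is continuous, and its unique maximizer is $\alpha^*=\alpha(v)$.*

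**Proof of Lemma 1:** Ties lie on hyperplanes and have probability zero. Rules with the same distribution have the same $E\,b(A)$, so the maximizing rule has the least expected cost among them.

The function $\Phi$ is convex, with gradient $\alpha(b)$. Let $\alpha$ be fully mixed. Then $\Phi(b)-\alpha\cdot b$ is unchanged by adding a constant to $b$, and is at least $(\min\alpha)(\max b-\min b)-E\|\varepsilon\|_\infty$. It therefore has a minimizer, at which $\alpha(b)=\alpha$. (This inversion is familiar from Hotz and Miller, 1993.)

A rule with distribution $\alpha$ can be turned into one with distribution $\alpha'$ by changing it on an event whose probability is their total variation distance. Since costs are integrable, $\varphi$ is continuous. Finally, rules whose surplus tends to $W^*$ agree with the efficient rule with probability tending to one, so $\varphi(\alpha)=W^*$ only at $\alpha^*$. ■

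Next, imagine that quality could be verified. A buyer with belief $\mu$ about quality is paid $Bw(a,r)$ when the quality is $a$ and he reports $r$. Define

$$\gamma(\mu)=\max_{w:\mathcal A\times\mathcal S\to[0,1]}\Big\{\sum_{a,s}\mu(a)f(s|a)w(a,s)-\max_r\sum_a\mu(a)w(a,r)\Big\},\qquad \gamma^*=\max_\mu\gamma(\mu).\tag{1}$$

The function $\gamma$ is continuous. We say a buyer's incentives are *strict* if evaluating and reporting his signal is strictly better than every other pure plan.

**Lemma 2:** *(a) In any system, a buyer with belief $\mu$ about his item gains at most $B\gamma(\mu)$ from seeing his signal.*

*(b) If $B\gamma^*>c$, there are a fully mixed rational $\mu$ and a table $w$ such that a buyer with belief $\mu$ who is paid $Bw(A,r)$ has strict incentives.*

*(c) Suppose reports lie in $\mathcal S$, and let $E$ refer to play in which buyer $i$ evaluates and is honest. If at public history $h$ he instead reports $\sigma(S_i)$, his expected payment is*

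$$\sum_{a,s}\frac{f(s|a)}{f(\sigma(s)|a)}\;E\big[\tau_i\,\mathbf 1\{A_i=a,\ S_i=\sigma(s)\}\,\big|\,h\big].\tag{2}$$

**Proof of Lemma 2:** Given the quality, the signal affects later play only through the report. The buyer's expected payment given $h$, quality $a$, and report $r$ is thus a number $\bar\tau(a,r)\in[0,B]$ that does not depend on his signal. For any plan $\sigma$, taking $w(a,s)=\bar\tau(a,\sigma(s))/B$ in (1) proves (a). The expectation in (2) equals $\mu(a)f(\sigma(s)|a)\bar\tau(a,\sigma(s))$, which proves (c).

For (b), use continuity to choose a fully mixed rational $\mu$ with $B\gamma(\mu)>c$, and let $w$ attain $\gamma(\mu)$. Replace $w(a,s)$ by $w(a,r(s))$, where $r(s)$ is a best report after signal $s$. Honesty becomes optimal, and the bracket in (1) does not fall. Now mix in, with small weight, a quadratic scoring rule for the posterior over $\mathcal A$, scaled to $[0,1]$. Distinct signals give distinct posteriors, so honesty becomes strictly optimal. ■

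Part (a) holds with the same proof if the center observes quality. Part (c) covers reports made without evaluating, which are the constant maps $\sigma$. It shows that strict incentives survive any small enough change in the distribution of $(A_i,S_i,\tau_i)$ under honest play.

With two qualities, let $d_f$ be the total variation distance between the signal distributions. A buyer can simulate a signal from the likelier quality without evaluating, so $\gamma(\mu)\le d_f\min_a\mu(a)$. Paying for a correct maximum likelihood guess attains this bound at $\mu=(\frac12,\frac12)$. Hence $\gamma^*=d_f/2$, and the threshold is $B=2c/d_f$.

### Immediate Publication

In this subsection only, we allow the seller a persistent type $t$, drawn from a finite set with prior $p$ and known only to her. A type is either *innate*, always supplying one quality, or *strategic*, with its own cost distribution satisfying the assumptions above. Linear independence of the signal distributions is not needed here. When all types are innate, this is the information structure of MRZ.

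Let $H(p)$ be the entropy of the prior, in natural units. Let $e_i$ be the probability that buyer $i$ evaluates, given the public history he sees.

**Proposition 1:** *Suppose every report is published in the period in which it is made. In any equilibrium, with or without fees, and for every $\delta$,*

$$E\sum_{i\le N}e_i^2\le\frac{B^2H(p)}{2c^2}.$$

*If $1-\max_tp(t)<c/B$, no buyer ever evaluates. In particular, with a single strategic type, $W=W^0$ for every $B$.*

**Proof of Proposition 1:** The public history contains every past report. Given it, the center's draws $\rho$ are independent of the seller's type, costs, and qualities. A strategic type therefore faces a decision problem whose state is the public history. Let $Q_t(h,a)$ be her optimal continuation value after supplying $a$ at history $h$. Almost surely she maximizes $Q_t(h,a)-\varepsilon_i(a)$, and by Lemma 1 the maximizer is unique. So her quality depends only on her type, the public history, and her current costs.

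It follows that a buyer's expected payment, given his history $h$, the type $t$, and his report $r$, is a number $\bar\tau(t,r)\in[0,B]$ that depends on neither his item nor his signal. This holds for every report he sends with positive probability, since $f>0$ puts each such report on the equilibrium path after every quality.

Suppose he evaluates with probability $e>0$. Let $\nu$ be the joint distribution of type and report when he evaluates, and let $\nu'$ be the product of its marginals. He can produce $\nu'$ without evaluating, so $B\,\|\nu-\nu'\|_{TV}\ge c$. When he does not evaluate, his report is independent of $t$. The overall distribution of type and report is therefore at distance $e\|\nu-\nu'\|_{TV}\ge ec/B$ from the product of its marginals. By Pinsker's inequality,

$$I(t;\text{report}\mid h)\ge 2(ec/B)^2.$$

By the chain rule, the expectations of the left side sum over buyers to at most $H(p)$. This proves the bound.

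For the second claim, a buyer can simulate the report he would make if the seller had her likeliest type $t^*$. Doing so saves $c$ and loses at most $B(1-\Pr(t^*|h))$. So he does not evaluate while the public belief is $p$. His report then reveals nothing, and the belief remains $p$. ■

When buyers use pure strategies, the left side of the bound is the expected number of evaluations. MRZ observe that scoring rules prevent herding because they factor out public information. Proposition 1 shows that this protection runs out once evaluation is costly and payments are bounded. Each evaluation uses up a fixed amount of the uncertainty on which later payments depend.

### The Mechanism

We return to the seller with no persistent type. The proof above shows what must change. If the seller does not know the ratings she has received, her own past qualities are evidence about them. It can then be strictly optimal for her to condition on those qualities, and one buyer's experience can predict another's.

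We build the mechanism from finite pieces. A *script* is a plan for $L$ consecutive periods that makes no use of events outside them. In step 3 of each period the center announces whether the buyer is *invited*, in which case the period is *rated*. Invited buyers report an element of $\mathcal S$ and receive payments in $[0,B]$ determined within the script. Other buyers are ignored and unpaid.

Let $h$ denote the script's announcements and $s$ its reports. Let $\ell(h|s)$ be the probability that the center's rule produces $h$ when fed $s$. We require announcements to be *inconclusive*: for each $h$, either $\ell(h|s)=0$ for all $s$, or $\ell(h|s)>0$ for all $s$.

**Lemma 3:** *Suppose invited buyers evaluate and are honest. Let $D$ be any function of $h$ and the qualities in rated periods. There is a function $\hat D(h,s)$ whose expectation, given everything the seller knows at the end of the script, equals $D$, whatever her strategy.*

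**Proof of Lemma 3:** Given her information, the reports have probability proportional to $\ell(h|s)\prod_{i\text{ rated}}f(s_i|a_i)$. Fix $h$. As the rated qualities vary, the products are linearly independent functions of $s$, being tensor products of linearly independent vectors. Multiplying by the positive function $\ell(h|\cdot)$ preserves independence. The linear equations for $\hat D(h,\cdot)$ therefore have a solution. ■

We now attach two things to a script. The first is a *rulebook*, which names a nonempty set of permitted qualities for each period. This set may depend on earlier announcements and on the qualities in earlier rated periods. A quality may be forbidden only when an invitation in that period has positive probability. The second is a *net revenue* $Y(h,s)$ for the seller.

The seller's *intended behavior* maximizes $E[Y-\sum_i\varepsilon_i(A_i)]$ subject to the rulebook, against honest invited buyers. It is found by backward induction over finitely many nodes, each a history of announcements and qualities, and it is almost surely unique. The *value* $u$ of the script is this maximum divided by $L$.

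**Definition:** A script is *sound* if two conditions hold under intended behavior.

- (S1) Every invited buyer has strict incentives at every possible public history.
- (S2) For every possible $(h,s)$, the net revenue $Y(h,s)$ is at most the sum of the $L$ prices along $h$.

The next lemma says that reputation alone can enforce a sound script at almost no cost.

**Lemma 4:** *Suppose a sound script has value $u>W^0$ and rates an expected fraction $q_0$ of its periods. For every $\xi>0$ and all $\delta$ close enough to one, some system without fees has an equilibrium with $W\ge u-\xi$ and $q\le q_0+\xi$, in which every invited buyer has strict incentives.*

**Proof of Lemma 4:** Fix $\eta>0$ with $3\eta<\min\{\xi,u-W^0\}$. Let $D=1$ if a forbidden quality is supplied in some rated period, an event we call a violation, and let $D=0$ otherwise. Take $\hat D$ from Lemma 3, and choose $\Delta>0$ so that $1+\Delta\hat D\ge0$ always.

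A *review* consists of $J$ consecutive copies of the script, with independent draws by the center. Invited buyers are paid as the script provides if their copy is completed, and nothing otherwise. Put $\beta=\delta^L$, and let $\bar P_j=\sum_{i=1}^L\delta^{i-1}P_{j,i}$ be the discounted sum of prices in copy $j$. Define

$$F=C\prod_{j=1}^J(1+\Delta\hat D_j)+\sum_{j=1}^J\beta^{j-1}\big(\bar P_j-Y_j+\eta L\big).\tag{3}$$

At the end of the review the center publicly *condemns* the seller with probability

$$\frac{(1-\delta)F}{\beta^J(\bar W-W^0)}.\tag{4}$$

The constants $C$, $J$, and $\bar W$ are chosen below. After condemnation no one is invited again, and the seller supplies the cheapest quality and earns $W^0$ per period. Otherwise a new review starts.

*The seller.* Suppose a new review is worth $\bar W/(1-\delta)$ to her. Seen from the start of the current review, the risk (4) then costs her exactly $F$. Given her information, the reports in different copies are independent. By Lemma 3, she therefore maximizes

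$$E\Big[\sum_j\beta^{j-1}\Big(Y_j-\eta L-\sum_{i=1}^L\delta^{i-1}\varepsilon_{j,i}(A_{j,i})\Big)-C(1+\Delta)^{D_1+\dots+D_J}\Big].\tag{5}$$

Neither prices nor $\bar W$ appear in (5), so we may define things in order. Her strategy in each review is the maximizer of (5). If $X$ is the maximum, we set $\bar W=(1-\delta)X/(1-\beta^J)$. Prices follow from Bayes' rule, and then (3) and (4) are defined. The value $\bar W/(1-\delta)$ satisfies her Bellman equation, so her strategy is optimal provided (4) is a probability.

Whatever she does later, one more violation lowers the last term of (5) by at least $C\Delta$. Hence within copy $j$ she maximizes

$$E\Big[Y-\sum_i\delta^{i-1}\varepsilon_i(A_i)-\Lambda D\Big]$$

for some $\Lambda\ge C\Delta$ that is fixed at the start of the copy.

Let $\Lambda\to\infty$ and $\delta\to1$, and argue backward through the nodes with no violation. A permitted quality leads only to such nodes, so its value converges to its value in the intended problem. A forbidden quality leads to a violation with probability bounded away from zero, so its value tends to $-\infty$. By dominated convergence and the absence of ties, the node's value and choice probabilities converge to the intended ones.

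Thus, for $C$ large and $\delta$ near one, the outcome of each copy is as close in distribution to the intended outcome as we wish. This holds for every $J$ and after every earlier history.

*The buyers and prices.* A buyer's belief about the current copy comes from a mixture of such distributions. A copy has finitely many possible public histories, each with positive intended probability, so his conditional beliefs are also close to the intended ones. The copy is completed with probability near one. By (S1) and Lemma 2(c), invited buyers have strict incentives. Uninvited buyers do not evaluate. Prices are close to the intended prices, so (S2) gives $\bar P_j\ge Y_j-\eta L$, and hence $F\ge0$. The same closeness gives $q\le q_0+\xi$.

*The constants.* Fix such a $C$, and then choose $J$ with $C/(JL)\le\eta$. Using intended behavior in (5) shows that $\liminf_{\delta\to1}\bar W\ge u-2\eta>W^0$. Since $F$ is bounded independently of $\delta$, (4) is a probability for $\delta$ near one. Prices equal expected values, so the seller's average payoff $\bar W$ is the surplus $W$. ■

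It remains to find a good script. The difficulty is that quality must be nearly always efficient, while an invited buyer must be very unsure of it. We reconcile these demands by making invitations informative. Tests are rare among transactions, but real audits are rarer still, so an invited buyer thinks he is probably being tested. The seller knows when the tests fall. She does not know when the audits do.

**Proposition 2:** *Suppose the seller has no persistent type.*

*(a) If $B\gamma^*<c$, then in every equilibrium of every system, with or without fees, no buyer evaluates and $W=W^0$.*

*(b) If $B\gamma^*>c$, then for every $\xi>0$ and all $\delta$ close enough to one, some system without fees has an equilibrium with $W\ge W^*-\xi$ and $q\le\xi$, in which every invited buyer has strict incentives.*

**Proof of Proposition 2:** Part (a) follows from Lemma 2(a). For (b), by Lemma 4, it is enough to construct sound scripts with $u\to W^*$ and $q_0\to0$.

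Take $\mu$ and $w$ from Lemma 2(b). Fix $\eta<\frac13$, with $1/\eta$ an integer, so small that those strict incentives survive a change of $3\eta B$ in the expected payment from each plan. For integers $n$ and $R$, put

$$\theta=\eta/R,\qquad L=n/\theta,\qquad m=\lceil(\ln R)^2\rceil.$$

Below, $o(1)$ is a quantity that can be made small by taking $n$ large and then $R$ large.

*Step 1: Keys.* Let $K$ be a common denominator for $\mu$. Label the elements of $\mathbb Z_K$ with qualities, in the proportions $\mu$. An element of the group $G=\mathbb Z_R\times\mathbb Z_K$ then specifies a day in $\{1,\dots,R\}$ and a quality.

Lay the $\mu^{\otimes m}$-probabilities of the strings $x\in\mathcal A^m$ end to end on the unit interval. Cut the interval into $|G|$ equal parts, and let $g(x)\in G$ index the part containing the left endpoint of $x$. Each value of $g$ has probability between $(1-\zeta)/|G|$ and $(1+\zeta)/|G|$, where $\zeta=|G|(\max\mu)^m$. Note that $\zeta L\to0$ as $R\to\infty$.

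Suppose each letter of $x$ is supplied $m$ times and rated honestly. Let $\hat x$ be the maximum likelihood estimate of $x$, and let $Q(x,\hat x)$ be its distribution. The error probability $\epsilon_R=\max_x(1-Q(x,x))$ is exponentially small in $m$, and hence smaller than any power of $1/R$. For $y\in G$, let

$$Q'(x,y)=(1-\eta)\mathbf 1\{y=g(x)\}+\eta/|G|.$$

In the maximum row-sum norm, $\|Q-I\|\le2\epsilon_R$, so $\|Q^{-1}-I\|\le4\epsilon_R<\eta/|G|$ for large $R$. The matrix $Q^{-1}Q'$ therefore has positive entries, and its rows sum to one. The center draws its *key* from row $\hat x$ of this matrix. Given $x$, the key has distribution exactly $Q'(x,\cdot)$.

*Step 2: The script.* The script is a sequence of rounds. A new round starts if at least $m^2+R$ periods remain. Periods left over at the end are unrated and unrestricted. Each round has three parts.

1. *Key phase.* There are $m$ runs of $m$ periods, all rated. The seller may choose any quality $x_k$ in the first period of run $k$, and must repeat it for the rest of the run. A buyer in run $k$ who reports $r$ is paid $Bw(\hat x_k,r)$. The center draws its key as in Step 1.

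2. *Appointments.* The center announces a uniformly random $\pi\in G$. The seller's appointment is $g(x)+\pi$, with day $d$ and quality $a$. The center's appointment is its key plus $\pi$, with day $\hat d$ and quality $\hat a$.

3. *Open phase.* On each day $k=1,2,\dots$ of this phase, the center privately tosses a coin with probability $\theta$ of heads. It invites the buyer if the coin shows heads or if $k=\hat d$. The first invitation ends the round. The invited buyer is paid $Bw(\hat a,r)$, and the coin is revealed after he reports.

On day $d$ the rulebook permits only quality $a$. Call the other open days *ordinary*, and call an ordinary day with heads an *audit*. Give each quality $a'$ the quota $n_{a'}=\lceil n\alpha^*(a')\rceil$. On an ordinary day, $a'$ is permitted if it has been supplied in fewer than $n_{a'}$ audits of the script. Once all quotas are filled, every quality is permitted.

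Every key has positive probability whatever the reports, so announcements are inconclusive. An invitation is possible whenever a quality is forbidden.

Call the record of invitations and coins the *calendar*. Because $\pi$ is uniform, the center's appointment is uniform and independent of everything before $\pi$ is drawn. The distribution of the calendar is thus the same for every strategy of the seller. An open phase has expected length

$$\sum_{k=1}^R\Big(1-\frac{k-1}{R}\Big)(1-\theta)^{k-1}\ge R/4.$$

So the expected number of rounds is at most $4L/R$, and $q_0\le4(m^2+1)/R=o(1)$. The expected number of periods that are not ordinary is at most $4(m^2+1)L/R+m^2+R=o(L)$.

*Step 3: Net revenue and intended behavior.* By Lemma 1, choose $b$ with $\alpha(b)=\mu$. By linear independence there is a function $y:\mathcal S\to(-\infty,0]$, of size $O(m)$, such that

$$\sum_sf(s|a)y(s)=b(a)+(m-1)E\varepsilon(a)+\text{constant}\qquad\text{for all }a\in\mathcal A.$$

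Let

$$Y=Y_0(\text{calendar})+\sum_{\text{runs}}y(\text{first report of the run}).$$

The expectation of $Y_0$ is the same for all strategies. Intended behavior therefore does not depend on $Y_0$, which we choose in Step 5.

For every $x$, the seller's appointment is uniform. The center's appointment equals hers with probability $1-\eta$, and is otherwise an independent uniform draw. Later events depend on the key phase only through these appointments. Hence her continuation value, apart from the $y$ terms already incurred, does not depend on $x$.

At the start of each run she therefore maximizes $b(a)-\varepsilon_i(a)$. So $x$ has distribution $\mu^{\otimes m}$, independently of the past. On open days, her choices depend only on the calendar, her appointments, and her costs on open days.

*Step 4: Condition (S1).* A buyer in a key phase has belief $\mu$. Whatever he reports, the center misreads his run with probability at most $\epsilon_R/\min f$. His incentives are strict for large $R$.

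Consider a buyer invited on open day $k$, and condition on the public history through the announcement of $\pi$. The probability that the first invitation comes on day $k$ is at most

$$(1-\theta)^{k-1}\big[(1+\zeta)/R+\theta\big]=(1-\theta)^{k-1}(1+\zeta+\eta)/R.$$

The probability that it comes on day $k$, and that both appointments name day $k$ and a given quality $a'$, is at least

$$(1-\theta)^{k-1}(1-\zeta)(1-\eta)\mu(a')/R.$$

For large $R$, he thus assigns probability at least $(1-3\eta)\mu(a')$ to the event $A_i=\hat a=a'$, for each $a'$. His report does not affect $\hat a$. Each of his plans therefore pays within $3\eta B$ of what it pays in Lemma 2(b), and his incentives are strict.

*Step 5: Condition (S2).* Let $Y_0$ be the smallest sum of intended prices over all public histories with the given calendar. Since $y\le0$, (S2) holds.

We check that taking this minimum loses little. Histories with the same calendar differ only in the shifts $\pi$. Given all the shifts, the seller's appointments are independent, each with probabilities $(1\pm\zeta)/|G|$. Given her appointments, the joint distribution of the calendar and the open-day qualities does not depend on the shifts. There are at most $L$ rounds. Changing the shifts therefore changes the probability of any event about the calendar and the open-day qualities by a factor of at most

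$$\Big(\frac{1+\zeta}{1-\zeta}\Big)^L=1+o(1).$$

So each open-day price changes by $o(1)$, uniformly. Prices in key phases and leftover periods do not change at all. Hence, under intended behavior,

$$E\,Y_0=E\sum_{i=1}^Lv(A_i)-o(L).\tag{6}$$

*Step 6: The value.* Imagine the coin tossed in all $L$ periods. The number of heads has mean $n$ and variance at most $n$. The expected number of heads outside ordinary days is $\theta\cdot o(L)=o(n)$. So the number of audits $M$ satisfies $E|M-n|=o(n)$.

Let $M_a$ be the number of audits with quality $a$. The rulebook allows no quota to be exceeded until all are filled, so

$$\sum_a|M_a-n_a|=\Big|M-\sum_an_a\Big|.$$

The coin is independent of the current quality and of whether the day is ordinary. Therefore

$$E\sum_{\text{ordinary }i}v(A_i)=\theta^{-1}E\sum_aM_av(a)=L\,\alpha^*\!\cdot v+o(L).$$

With (6), this gives $E\,Y_0=L\,\alpha^*\!\cdot v+o(L)$.

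Now consider the following permitted strategy. On ordinary days the seller supplies the efficient quality $A^*$ until some positive quota is filled. At all other times she supplies any permitted quality. For each fixed $\lambda<1$, Chebyshev's inequality shows that, with probability $1-o(1)$, no positive quota is filled in the first $\lambda L$ periods. So the expected number of periods in which she does not use the efficient rule is $o(L)$. These periods are determined before their costs are drawn, so her expected total cost is $L\,E\varepsilon(A^*)+o(L)$.

The $y$ terms total $O(m^2L/R)=o(L)$ in expectation, and $E\,Y_0$ does not depend on her strategy. Thus

$$u\ge\alpha^*\!\cdot v-E\varepsilon(A^*)-o(1)=W^*-o(1).\qquad■$$

The center's expected outlay is at most $Bq$ per period. An arbitrarily small flat charge on buyers lets it break even in expectation. Invited buyers post no bond, and each expects to be paid more than his cost.

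### Universal Feedback

Proposition 2 rates very few transactions. In MRZ every buyer rates, and a center may want such a complete record. We now determine what it costs. When everyone rates, almost every item must be checked against the ratings of other items. The seller's qualities must then carry information about one another, and this limits her freedom to respond to her costs.

A *design* is a joint distribution of four random variables. The first, $V$, takes finitely many values and stands for the seller's instruction. Given $V$, the quality $A$ has a distribution $\alpha_V$. The signal $S$ is drawn from $f(\cdot|A)$. Last, $Z\in\{0,1\}$ records whether the buyer wins the prize $B$, with $\Pr(Z=1|V,A,S)=w(V,A,S)$.

For $\sigma:\mathcal S\to\mathcal S$, put $U(\sigma)=E\,w(V,A,\sigma(S))$. The design has *margin* $\kappa$ if $U(\mathrm{id})\ge U(\sigma)$ for all $\sigma$, and $U(\mathrm{id})\ge U(\sigma)+\kappa$ for all constant $\sigma$. It is *feasible* if

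$$I(Z;A\mid V,S)\le I(V;S).\tag{7}$$

The left side measures what the center must learn about an item, beyond its instruction and its rating, in order to pay its buyer. The right side measures what a rating tells the center about the instruction, and so about other items. Let $\Psi(\kappa)$ be the supremum of $E\varphi(\alpha_V)$ over feasible designs with margin $\kappa$.

**Proposition 3:** *Suppose the seller has no persistent type and $B\gamma^*>c$. Consider equilibria in which every buyer evaluates and reports his signal.*

*(a) For every $\delta$ and every system, with or without fees, such an equilibrium has $W\le\Psi(c/B)$.*

*(b) For every $\xi>0$ and all $\delta$ close enough to one, some system with fees has such an equilibrium with $W\ge\Psi(c/B)-\xi$.*

*(c) $\Psi(c/B)<W^*$.*

**Proof of Proposition 3:** Designs can be mixed by including in $V$ a label saying which is in use. Then $U$, $E\varphi(\alpha_V)$, and the left side of (7) are averaged, and the right side of (7) is at least its average.

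*(a)* Let $V_i=(\rho,A_{<i},S_{<i})$. Conditional on $N\ge i$, let $Z_i=1$ with probability $\tau_i/B$, using an independent randomization. Since $\varepsilon_i$ is independent of $V_i$, the expected surplus in period $i$ is at most $E\varphi(\alpha_{V_i})$.

As in Lemma 2, a buyer who uses $\sigma$ at every history expects the payment $BU(\sigma)$, computed from $(V_i,A_i,S_i,Z_i)$. His equilibrium conditions therefore give these variables margin $c/B$.

The payment $\tau_i$ depends only on $\rho$, $N$, and $S_1,\dots,S_N$, and $N$ is independent of play. By data processing and the chain rule,

$$I(Z_i;A_i|V_i,S_i)\le I(A_i;N,S_{i+1},\dots,S_N|V_i,S_i)=\sum_{j>i}\delta^{j-i}I(A_i;S_j|\rho,A_{<i},S_{<j}).$$

Multiply by $\delta^{i-1}$, sum over $i$, and use the chain rule again:

$$\sum_i\delta^{i-1}I(Z_i;A_i|V_i,S_i)\le\sum_j\delta^{j-1}I(A_{<j};S_j|\rho,S_{<j})\le\sum_j\delta^{j-1}I(V_j;S_j).$$

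Mixing the periods with weights $(1-\delta)\delta^{i-1}$ thus yields variables that satisfy (7), have margin $c/B$, and have $E\varphi(\alpha_V)\ge W$.

It remains to make $V$ finite. Each value of $V$ determines a finite vector consisting of $\alpha_V$, $\varphi(\alpha_V)$, the conditional values of the $U(\sigma)$, the conditional entropy of $S$, and the conditional value of $I(Z;A|S)$. The objective and the constraints depend only on the mean of this vector. By Carathéodory's theorem, finitely many values of $V$ reproduce that mean.

*(b)* For each $\kappa\in(0,\gamma^*)$, Lemma 2(b) supplies a *direct design*, in which $V=A$ has distribution $\mu$. It has margin above $\kappa$, makes honesty strictly optimal, and satisfies (7) strictly, since the left side is zero. Hence $\Psi$ is finite and concave on $(0,\gamma^*)$, and so continuous at $c/B$.

Take a feasible design with margin above $c/B$ and value near $\Psi(c/B)$, and mix in a little of the direct design for $\kappa=c/B$. The result has strict incentives and satisfies (7) strictly. Let $\tilde S$ equal $S$ with probability $1-\eta$ and be uniform otherwise. Let $\tilde Z=1$ with probability $w(V,A,\tilde S)$. For small $\eta>0$ there is a rate $r$ with

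$$I(\tilde Z;A|V,\tilde S)<r<I(V;S).$$

We use two standard facts from the method of types (Csiszár and Körner, 2011, chapters 9 and 10). Limits are as the block length $n$ grows.

*Channel coding.* Since $r<I(V;S)$, there are $\lceil e^{nr}\rceil$ codewords of length $n$ with a common empirical distribution that tends to the distribution of $V$. They can be decoded through the memoryless channel from $V$ to $S$ with error probability tending to zero, uniformly over codewords.

*Covering.* Since $r>I(\tilde Z;A|V,\tilde S)$, each pair of strings $(\mathbf v,\tilde{\mathbf s})$ has a list of $\lceil e^{nr}\rceil$ binary strings with the following property. Whenever the empirical distribution of $(\mathbf v,\mathbf a,\tilde{\mathbf s})$ is within a prescribed $o(1)$ of the distribution of $(V,A,\tilde S)$, some listed $\mathbf z$ *matches*: the empirical distribution of $(\mathbf v,\mathbf a,\tilde{\mathbf s},\mathbf z)$ is within $o(1)$ of that of $(V,A,\tilde S,\tilde Z)$. (For each of the polynomially many joint types, a random $\mathbf z$ of the appropriate conditional type matches a given $\mathbf a$ with probability at least $e^{-nI(\tilde Z;A|V,\tilde S)-o(n)}$. A random list misses with doubly exponentially small probability, and a union bound over $\mathbf a$ applies.)

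The script rates every period. It has $J$ main blocks of length $n$, followed by a closing block. The closing block uses the direct design, with a length of order $n$ that suffices to carry $\lceil e^{nr}\rceil$ messages. Each block is preceded by $m=\lceil(\ln n)^2\rceil$ runs of $m$ periods, played and paid as in a key phase. As in Step 1 above, their string $x$ is mapped to a nearly uniform cyclic rotation of the block. The rotation is not announced.

We want the seller to behave as follows. She starts each block with a message, the first message being fixed. She takes its codeword and rotates it. In each period she draws her quality independently from the distribution $\alpha_V$ named by the current letter.

After each main block the center publishes its ratings, each independently replaced by a uniform signal with probability $\eta$. These announcements are inconclusive. The seller undoes the rotation and finds the first listed $\mathbf z$ that matches her qualities, or takes the first on the list if none does. Its index is her next message.

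From the true ratings the center decodes the rotations, then the messages, and so each $\mathbf z$. A buyer in a main block is paid $B$ times the entry of $\mathbf z$ for his position. A buyer in the closing block is paid by the direct design's table, applied to the decoded letter.

Condition on any history before the runs that precede a block. The center's decoding errors in this block and the next have probability $o(1)$. The unrotated outcome of the block is independent of the rotation, and in a main block a match exists with probability $1-o(1)$. The rotation places a given buyer at a nearly uniform position, and he has seen nothing informative since the runs began. So in a main block his $(A_i,S_i,\tau_i)$ is within $2\eta+o(1)$ in total variation of $(A,S,BZ)$. In the closing block it is within $o(1)$ of the situation in Lemma 2(b). By Lemma 2(c), these buyers have strict incentives for small $\eta$ and large $n$. Buyers in the runs have strict incentives as in Step 4 above.

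Now mix the seller's desired distribution at every node with a little of the uniform distribution. The script is finite, so incentives remain strict. By Lemma 1, the desired distribution in period $i$ is $\alpha(b_i)$, where $b_i$ depends on earlier qualities and announcements. Apply Lemma 3 to

$$D=\sum_{i=1}^L\delta^{i-1}\big[b_i(A_i)-\Phi(b_i)\big].$$

In the script's last period, credit the seller $\delta^{-(L-1)}\big[\hat D-\sum_i\delta^{i-1}P_i\big]$, where the $P_i$ are the prices under the desired behavior. Her expected payoff from the script becomes

$$E\sum_i\delta^{i-1}\big[b_i(A_i)-\varepsilon_i(A_i)-\Phi(b_i)\big].$$

This is at most zero, with equality exactly when she maximizes $b_i(a)-\varepsilon_i(a)$ in every period. So she behaves as desired. A constant added to the fee lets the center break even.

Repeat the script, paying buyers only for completed copies. For $\delta$ near one, this is an equilibrium. By Lemma 1, each period yields surplus $\varphi$ of its desired distribution. For large $J$ and $n$, the main blocks fill almost all periods, so $W$ is as close to $E\varphi(\alpha_V)$ as we wish.

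*(c)* Suppose a sequence of feasible designs with margin $c/B$ had values tending to $W^*$. By Lemma 1, $\alpha_V\to\alpha^*$ in probability, so $I(V;A)\to0$. By (7),

$$I(Z;A|S)\le I(V;A|S)+I(Z;A|V,S)\le I(V;A|S)+I(V;S)=I(V;A)\to0.$$

As in (2), $U$ is a continuous function of the distribution of $(A,S,Z)$. Any limit point therefore has margin $c/B$, and has $Z$ independent of $A$ given $S$. But then the chance of winning depends only on the report, and the best constant report does as well as honesty. This is a contradiction. ■

The loss can be small when signals are precise. Suppose $B\gamma(\alpha^*)\ge c$. Let $A$ have distribution $\alpha^*$, and let $V$ dictate the quality with probability $\lambda$ and be blank otherwise. Use a table that attains $\gamma(\alpha^*)$, relabeled as in Lemma 2 so that honesty is optimal. The left side of (7) is at most $(1-\lambda)H(A|S)$ and the right side is $\lambda I(A;S)$, so $\lambda=H(A|S)/H(A)$ is feasible. The dictated items serve as parity checks on the others, and their share vanishes with the noise.

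## 4 Alternative Approaches

A simpler plan than that of Proposition 2 would withhold ratings but invite buyers by an ordinary lottery, with odds that depend only on the public history. An invitation would then say nothing about quality.

Such a plan can fall short. Suppose step 3 announces only the result of this lottery, and consider a public history at which quality has distribution $\alpha$. Expected surplus there is at most $\varphi(\alpha)$. If $B\gamma(\alpha)<c$, the buyer will not evaluate, so the current quality affects nothing and the seller supplies the cheapest one. Hence, for every $\delta$,

$$W\le\max\Big\{W^0,\ \max_{\alpha:\,B\gamma(\alpha)\ge c}\varphi(\alpha)\Big\}.$$

This is below $W^*$ whenever $B\gamma(\alpha^*)<c$. That includes the standard case in which high quality is always efficient, since then $\gamma(\alpha^*)=0$. With two qualities, any item that might be evaluated must be bad with probability at least $c/(Bd_f)$, however patient the seller and however rare the audits. Proposition 2 escapes this bound because its invitations depend on withheld ratings.

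A second plan would open a private line to the seller. The center could then tell her when the tests fall, as in Rahman (2012), and dispense with the key phase. Where such a line exists, it is simpler. But it cannot improve the limiting outcome on either side of the threshold. Below the threshold, the proof of Lemma 2(a) still applies. Above it, public announcements already approach the first best. The upper bound in Proposition 3, by contrast, does rely on the seller's having no way to send messages.

## 5 Conclusion

Peer prediction and reputation can be made to work together. A center with no independent information can induce costly, honest ratings from buyers it meets only once, and can use them to bring a patient seller close to efficient behavior. The prize it must offer need only exceed the level below which even verification would fail. What the center must have is the ability to keep ratings secret. Publishing each one at once destroys the incentive to produce it, and demanding one from every buyer distorts the quality being rated.

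These results have limits. The positive results construct an equilibrium, and an equilibrium in which no one evaluates always exists as well. They assume that the center knows the cost and signal distributions and that the seller has no persistent private type. They give no estimate of the patience required, and they do not address collusion. We have not treated the boundary case $B\gamma^*=c$, or shown that the bound in Proposition 3 can be attained without fees.
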